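\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calM}{{\cal M}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calW}{{\cal W}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\hH}{\hat{H}}
\newcommand{\rlz}{\rho_{\mathrm{LZ}}}

\begin{document}
\title{The Exact Key Rate of Finite-State Encryption\\
of Individual Sequences Under Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individual sequence over an alphabet of size $\alpha$ is to be encrypted by an information lossless finite-state machine, whose state is driven by the plaintext, with a maximal leakage of at most $\lambda$ bits per symbol. Merhav proved that the key rate is asymptotically at least the Lempel-Ziv complexity minus $\lambda$. We prove a stronger converse, in which the excess of complexity over $\lambda$ is charged to every segment separately. For every $\lambda>0$, universal finite-state encrypters attain the new bound as the length and then the number of states tend to infinity. This determines the optimal key rate of every sequence. It can exceed the earlier bound by $\frac14\log\alpha$ bits per symbol. We also show that the optimal key rate is the topological entropy of the sequence if the leakage must be sublinear, and $\log\alpha$ if the leakage must be zero.
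\end{abstract}

\section{Introduction}
\label{intro}

In the individual-sequence approach of Ziv and Lempel \cite{Ziv78}, \cite{ZL78}, the data are a fixed string, and coding theorems arise from limiting the memory of the machines that process it. This approach has reached the Shannon cipher system \cite{Shannon49} along two lines. In the first, which began with an unpublished memorandum of Ziv and is described and extended in \cite{Merhav24}, the finite-state machine is the eavesdropper. In the second, due to Merhav \cite{Merhav13}, it is the encrypter. Both lead to Lempel-Ziv (LZ) compression followed by a one-time pad.

The work closest to ours is \cite{Merhav25}, where Merhav studied finite-state encrypters under the maximal leakage of Issa, Wagner, and Kamath \cite{IWK20}. Its main theorem says that an information lossless $s$-state encrypter $E$, which leaks at most $n\lambda$ bits on plaintexts of length $n$, must use the key rate
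\begin{equation}
\label{old}
\sigma_E(x^n)\ge\max\{0,\rlz(x^n)-\lambda\}-O\left(\frac{\log\log n}{\log n}\right)
\end{equation}
on every $x^n$, where $s$ is fixed and $\rlz$ is the normalized LZ complexity. The bound is met there by a scheme that compresses all of $x^n$ and masks all but $n\lambda$ of the resulting bits. The number of states of that scheme grows with $n$, and it is suggested in \cite{Merhav25} that the mismatch can be removed by restarting the LZ algorithm in every block. Restarting, however, yields the \emph{average over the blocks} of $\max\{0,\rlz-\lambda\}$. This is larger than the right-hand side of (\ref{old}) when the complexities of the blocks lie on both sides of $\lambda$. To our knowledge, it has not been determined which of the two expressions, if either, is the true limit of finite-state encryption.

We show that it is the converse that must be strengthened. The results are the following.
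\begin{enumerate}
\item The bound (\ref{old}) may be applied to each segment of an arbitrary segmentation of $x^n$, and the results may be added, although the leakage is constrained only over the entire length (Theorem 1). This remains true if only the mutual information, maximized over the input distribution, is constrained, and if only the rule for drawing key bits is finite-state.
\item For every $\lambda>0$, the new bound is asymptotically attained by universal finite-state encrypters (Theorem 2). The optimal key rate is therefore known for every infinite sequence, and we express it through the entropies of the ergodic components of the empirical limit measures (Theorem 3). There are sequences for which (\ref{old}) gives zero while the true value is a quarter of the uncompressed rate.
\item At zero leakage rate the answer changes. Sublinear leakage costs the topological entropy of the sequence, and with exactly zero leakage, compression saves no key at all (Theorem 4).
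\item For a suitable sequence, the gap to (\ref{old}) persists with $o(n/\log n)$ states, whereas $O(n)$ states make it arbitrarily small for every sequence (Theorem 5).
\end{enumerate}

Several of our tools are borrowed. The partial one-time pad is that of \cite{Merhav25}. The matrix in Section \ref{proof1} is Merhav's Kraft matrix \cite{Merhav26}, with key lengths in place of code lengths, and we bound its spectral radius by the eigenvector argument used there. The passage to LZ complexity is a form of Ziv's inequality \cite{PWZ92}, \cite{CT06}. Lutz, Nandakumar, and Pulari \cite{LNP23} expressed finite-state compressibility through empirical limit measures, and our formula reduces to theirs as $\lambda\to0$.

Section \ref{ncbpf} contains the notation, the background, and the model. Section \ref{main} presents and discusses the results. The converse is proved in Section \ref{proof1}, and the remaining proofs are in Section \ref{proof2}.

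\section{Notation Conventions, Background, and Problem Formulation}
\label{ncbpf}

\subsection{Notation Conventions}

Random variables are written in capitals and their values in lower case. The plaintext alphabet $\calX$ is finite, of size $\alpha\ge2$, and one of its letters is called $0$. We write $x_i^j=(x_i,\ldots,x_j)$, $x^n=x_1^n$, and $\bx=(x_1,x_2,\ldots)$. The interval $[a,b]$ of positions is $\{a,\ldots,b\}$, which is empty if $b=a-1$. Logarithms are binary, $0\log0=0$, and $[t]_+=\max\{0,t\}$. Constants in $O(\cdot)$ may depend on $\alpha$.

\subsection{Background}

\subsubsection{Maximal Leakage of Information}

For a channel $P(y|x^n)$ from $\calX^n$ to a finite set, the maximal leakage \cite{IWK20}, \cite{Merhav25} and the capacity are
\begin{equation}
\label{leak}
\calL_n\dfn\log\sum_y\max_{x^n\in\calX^n}P(y|x^n),\qquad
\calC_n\dfn\max_{P_{X^n}}I(X^n;Y).
\end{equation}
We use three properties from \cite{IWK20}. First, $\calL_n=0$ if and only if $P(\cdot|x^n)$ does not depend on $x^n$. Second, the leakage of a product channel is the sum of the leakages of its factors. Both are immediate from (\ref{leak}). Third, $\calC_n\le\calL_n$, because the distribution $Q(y)=2^{-\calL_n}\max_{x^n}P(y|x^n)$ gives $I(X^n;Y)\le\bE\log[P(Y|X^n)/Q(Y)]\le\calL_n$.

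\subsubsection{Lempel-Ziv Parsing}

Incremental parsing \cite{ZL78} cuts a word $w\in\calX^m$ into $c(w)$ phrases, each being the shortest string that is not an earlier phrase, except that the last may repeat an earlier one. Put
\[
\rlz(w)\dfn\frac{c(w)\log c(w)}{m},\qquad \kappa_m\dfn\max_{w\in\calX^m}\frac{c(w)}{m}.
\]
By \cite{ZL78}, $\kappa_m\le(1+o(1))\log\alpha/\log m$. Hence $\max_{w\in\calX^m}\rlz(w)\le\log\alpha+o(1)$, and $\rlz$ is bounded. For a given $m$, the LZ78 code is a prefix code on $\calX^m$, with lengths $LZ(w)\le[c(w)+1]\log\{2\alpha[c(w)+1]\}$ \cite[Theorem 2]{ZL78}. Therefore $\Lambda_m\dfn\max_{w\in\calX^m}LZ(w)=O(m)$, and
\begin{equation}
\label{eta}
\eta(m)\dfn\max_{w\in\calX^m}\left[\frac{LZ(w)}{m}-\rlz(w)\right]_++\frac{1+\log\Lambda_m}{m}=O\left(\frac{1}{\log m}\right).
\end{equation}
For $\lambda\ge0$, define
\begin{equation}
R_m(x^n,\lambda)\dfn\frac mn\sum_{j=1}^{\lfloor n/m\rfloor}\left[\rlz\big(x_{(j-1)m+1}^{jm}\big)-\lambda\right]_+,\qquad
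R_m(\bx,\lambda)\dfn\limsup_{n\to\infty}R_m(x^n,\lambda).
\end{equation}
By Theorems 1 and 2 of \cite{ZL78}, the finite-state compressibility of $\bx$, in bits per symbol, is
\begin{equation}
\label{rho}
\rho(\bx)=\limsup_{m\to\infty}R_m(\bx,0).
\end{equation}

\subsubsection{Limit Measures and Topological Entropy}

Let $\calP(\bx)$ be the set of probability measures $\mu$ on infinite sequences with the following property: along some subsequence of values of $n$, the relative frequency in $x^n$ of every word $w$, counted with overlaps, tends to $\mu(w)$. This set is nonempty and weakly compact, and its members are stationary. By compactness, for every real function $\phi$ on $\calX^m$,
\begin{equation}
\label{slide}
\limsup_{n\to\infty}\frac1n\sum_{i=1}^{n-m+1}\phi(x_i^{i+m-1})=\max_{\mu\in\calP(\bx)}\bE_\mu\phi(X^m).
\end{equation}
We quote two classical theorems \cite[Sections I.4 and II.2]{Shields96}. Every stationary $\mu$ has an ergodic decomposition $\mu=\int\nu\,dW_\mu(\nu)$, where $W_\mu$ is a probability measure on the stationary ergodic measures. Under a stationary ergodic $\nu$, $\rlz(X^m)$ converges almost surely to the entropy rate $\bar H(\nu)$. By bounded convergence,
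\begin{equation}
\label{F}
\lim_{m\to\infty}\bE_\mu[\rlz(X^m)-\lambda]_+=F(\mu,\lambda)\dfn\int[\bar H(\nu)-\lambda]_+\,dW_\mu(\nu).
\end{equation}
Finally, let $\calW_m$ be the set of words of length $m$ that occur in $\bx$. The topological entropy of $\bx$, which also appears in \cite{Ziv78}, is $h(\bx)\dfn\lim_{m\to\infty}\frac1m\log|\calW_m|$. The limit exists by subadditivity.

\subsection{Problem Formulation}

The model is that of \cite{Merhav13}, \cite{Merhav25}. An encrypter $E=(\calX,\calY,\calZ,f,g,\Delta)$ has a finite set $\calY$ of binary output strings, which may include the empty string, and a finite set $\calZ$ of states with initial state $z_1=z_\star$. At time $i$, it takes the next $\Delta(z_i,x_i)\ge0$ bits from a stream of independent fair key bits. Denoting these bits by $k_i$, it computes
\[
y_i=f(z_i,x_i,k_i),\qquad z_{i+1}=g(z_i,x_i).
\]
When a word $w$ is read from state $z$, the final state is denoted by $g(z,w)$ and the number of key bits drawn by $\Delta(z,w)$. The key rate is $\sigma_E(x^n)\dfn\Delta(z_\star,x^n)/n$. We write $\calL_n(E)$ and $\calC_n(E)$ for the quantities (\ref{leak}) of the channel from $x^n$ to $Y^n\in\calY^n$.

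The encrypter is \emph{information lossless} (IL) if, for every sufficiently large $m$, a word of length $m$ is determined by the starting state, the string of key bits drawn, the outputs, and the final state.

\medskip\noindent
{\bf Remark 1.} As in the proof of the converse in \cite{Merhav25}, the key bits in this definition form one string, with no indication of the step at which each was drawn. Note also that the IL property then holds for every $m$. Indeed, if two words violate it, so do their extensions by a common suffix and common key bits.

\medskip
Let $\sigma_s(x^n,\lambda)$ be the minimum of $\sigma_E(x^n)$ over all IL encrypters with at most $s$ states and $\calL_n(E)\le n\lambda$. This class contains the symbol-by-symbol one-time pad, so it is not empty. The \emph{finite-state encryptability at leakage rate $\lambda$} is
\begin{equation}
\label{sigma}
\sigma(\bx,\lambda)\dfn\lim_{s\to\infty}\limsup_{n\to\infty}\sigma_s(x^n,\lambda).
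\end{equation}
We define $\sigma_{\rm sub}(\bx)$ in the same way, with the constraint $\calL_n(E)\le n\lambda$ replaced by $\lim_{N\to\infty}\calL_N(E)/N=0$.

The converse will hold for a wider class. A \emph{cipher of length $n$ with an $s$-state key schedule} draws a key string $k$ of $\Delta(z_\star,x^n)$ fair bits, where $g$ and $\Delta$ are as above and $|\calZ|\le s$. It then produces a finite-valued cryptogram through an arbitrary channel $P(y|x^n,k)$. The only requirement is that for each pair $(y,k)$, at most $s$ plaintexts whose key length is that of $k$ have $P(y|x^n,k)>0$. An IL encrypter with at most $s$ states is such a cipher, since its final state takes at most $s$ values. The class also allows private randomization and unlimited memory in the output function.

\section{Main Results}
\label{main}

We begin with the converse. Let
\begin{equation}
\label{eps}
\epsilon_s(m)\dfn\kappa_m\log(2s)+2\kappa_m\log\left(1+\frac1{\kappa_m}\right)+\frac{3s\log(em)}{m},
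\end{equation}
which is $O(\log\log m/\log m)$ for fixed $s$.

\medskip\noindent
{\bf Theorem 1.} {\em Let $\lambda\ge0$, and let $E$ be an IL encrypter with at most $s$ states and $\calL_n(E)\le n\lambda$. More generally, let $E$ be a cipher of length $n$ with an $s$-state key schedule and $\calC_n(E)\le n\lambda$. Then for every $x^n\in\calX^n$, and every way of cutting $x^n$ into consecutive nonempty segments $w_1,\ldots,w_J$ of lengths $m_1,\ldots,m_J$,
\begin{equation}
\label{new}
\sigma_E(x^n)\ge\sum_{j=1}^J\frac{m_j}{n}\big[\rlz(w_j)-\lambda-\epsilon_s(m_j)\big]_+-\frac{2\alpha s\log(n+1)}{n}.
\end{equation}}

The choice $J=1$ gives (\ref{old}). The segmentation may depend on $x^n$, so the right-hand side may be maximized over it.

For achievability, we apply the scheme of \cite{Merhav25} block by block, reserving part of the allowed leakage for the codeword lengths. Fix $\lambda>0$, and call $m$ \emph{admissible} if $m\lambda\ge\log\Lambda_m$. Every large $m$ is admissible. Let $b=\lfloor m\lambda-\log\Lambda_m\rfloor\ge0$. The state of the encrypter $E_m$ is the part of the current $m$-block read so far, so there are fewer than $\alpha^m$ states. When a block $w$ is complete, $E_m$ outputs its LZ78 codeword, with every bit after the first $b$ added modulo 2 to a fresh key bit.

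The decrypter reads up to $b$ bits as they are, unmasks further bits one at a time, and stops when it holds a codeword. Since the code is a prefix code, it recovers each completed block and the number of key bits used for it. The final state supplies the incomplete block. Thus $E_m$ is IL.

A block cryptogram of $\ell$ bits has probability at most $2^{-[\ell-b]_+}$ under every input. The leakage of one block is therefore at most
\[
\log\sum_{\ell=1}^{\Lambda_m}2^\ell2^{-[\ell-b]_+}\le b+\log\Lambda_m\le m\lambda.
\]
Different blocks use disjoint key bits, so the overall channel is a product channel, and $\calL_n(E_m)\le\lfloor n/m\rfloor m\lambda$. By (\ref{eta}), a block $w$ consumes $[LZ(w)-b]_+\le m[\rlz(w)-\lambda]_++m\eta(m)$ key bits. This establishes the direct part.

\medskip\noindent
{\bf Theorem 2.} {\em For every $\lambda>0$ and every admissible $m$, the encrypter $E_m$ is IL and has fewer than $\alpha^m$ states. For all $n$ and all $x^n$,
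\begin{equation}
\calL_n(E_m)\le n\lambda\qquad\mbox{and}\qquad\sigma_{E_m}(x^n)\le R_m(x^n,\lambda)+\eta(m).
\end{equation}}

The two bounds meet in the double limit (\ref{sigma}).

\medskip\noindent
{\bf Theorem 3.} {\em For every $\bx$ and every $\lambda>0$,
\begin{equation}
\label{exact}
\sigma(\bx,\lambda)=\lim_{m\to\infty}R_m(\bx,\lambda)=\max_{\mu\in\calP(\bx)}\int[\bar H(\nu)-\lambda]_+\,dW_\mu(\nu).
\end{equation}}

\noindent
{\bf Corollary.} {\em For every $\bx$ and $0<\lambda\le\log\alpha$,
\begin{equation}
\label{sandwich}
[\rho(\bx)-\lambda]_+\le\sigma(\bx,\lambda)\le\rho(\bx)\left(1-\frac{\lambda}{\log\alpha}\right).
\end{equation}
For each prescribed value of $\rho(\bx)$ between $0$ and $\log\alpha$, each of the two bounds is attained, for all these $\lambda$, by some sequence.}

\medskip
In particular, $\sigma(\bx,\lambda)\to\rho(\bx)$ as $\lambda\downarrow0$. The next theorem shows that this limit need not be attainable at zero leakage rate.

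\medskip\noindent
{\bf Theorem 4.} {\em For every $\bx$:
\begin{enumerate}
\item[(a)] $\sigma(\bx,0)=\log\alpha$. This value is approached by encrypters with $\calL_n(E)=0$ for all $n$.
\item[(b)] $\sigma_{\rm sub}(\bx)=h(\bx)$. This value is approached by encrypters, depending on $\bx$, with $\calL_n(E)\le\log(n+1)$ for all $n$.
\end{enumerate}}

Finally, we ask how fast the number of states must grow with $n$ in order to reach the left-hand side of (\ref{sandwich}) for every sequence.

\medskip\noindent
{\bf Theorem 5.} {\em
\begin{enumerate}
\item[(a)] For every $\lambda>0$, every admissible $m$, and every $n\ge m$, there is an IL encrypter $E$ with at most $\alpha^m(n\lambda+1)$ states and $\calL_n(E)\le n\lambda$, such that for all $x^n$,
\[
\sigma_E(x^n)\le[R_m(x^n,0)-\lambda]_++\eta(m).
\]
\item[(b)] There is a sequence $\bx$ with $\rho(\bx)\le\frac12\log\alpha$ such that, whenever $s_n=o(n/\log n)$ and $0<\lambda<\log\alpha$,
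\[
\limsup_{n\to\infty}\sigma_{s_n}(x^n,\lambda)\ge\frac{\log\alpha-\lambda}{2}>[\rho(\bx)-\lambda]_+.
\]
\end{enumerate}}

\noindent
{\em Discussion.}

\medskip\noindent
1. A finite-state encrypter cannot save the leakage allowance of a long simple segment and spend it on a complex one. A long segment consists almost entirely of loops of the state diagram, and other plaintexts can stay in the same part of the diagram for the whole time. If too little key is drawn there, those plaintexts violate the constraint. For example, take a binary sequence in which long incompressible stretches alternate with equally long runs of zeros, as in Section \ref{pcor}, and let $\lambda=\frac12$. Then $\rho(\bx)=\frac12$ and (\ref{old}) gives zero in the limit, but $\sigma(\bx,\frac12)=\frac14$. For a general alphabet, the largest difference between the two sides of (\ref{sandwich}) is $\frac14\log\alpha$, at $\rho(\bx)=\lambda=\frac12\log\alpha$.

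\medskip\noindent
2. Encryptability is thus not a function of compressibility and $\lambda$. If $\calP(\bx)=\{\mu\}$, then $\rho(\bx)$ is the mean of $\bar H(\nu)$ under $W_\mu$, while the curve $\sigma(\bx,\cdot)$ depends on its whole distribution. In this case the lower bound in (\ref{sandwich}) is tight at $\lambda$ if and only if $\bar H(\nu)\ge\lambda$ almost surely or $\bar H(\nu)\le\lambda$ almost surely.

\medskip\noindent
3. Theorem 1 assumes a bound on mutual information at a single length, and Theorem 2 guarantees a bound on maximal leakage at all lengths. Hence (\ref{exact}) is unchanged under any leakage measure between $\calC_n$ and $\calL_n$, whether it is constrained at one length or at all lengths. It is also unchanged if all ciphers with finite-state key schedules are admitted.

\medskip\noindent
4. By Theorem 4(a), the quantity $\sigma(\bx)$ of \cite{Merhav25}, which is defined through encrypters with no leakage at all, equals $\log\alpha$ for every $\bx$. This part is essentially Shannon's counting argument \cite{Shannon49}; see also \cite{HCGU12} on compression before perfectly secret encryption. The three values $\rho(\bx)\le h(\bx)\le\log\alpha$ can be distinct. With $\alpha=3$, list all binary words in order of length and insert $j$ zeros after the $j$-th word; the values are then $0$, $1$, and $\log3$. Unlike Theorem 1, Theorem 4 is asserted only for the basic model, in which the key is the only randomness and the eavesdropper sees the vector $(y_1,\ldots,y_n)$.

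\medskip\noindent
5. We do not treat encrypters in which the number of key bits drawn depends on the values of earlier key bits. In Theorem 5, the range between $n/\log n$ and $n$ states is left open.

\section{Proof of Theorem 1}
\label{proof1}

Fix $x^n$, with state sequence $z_1,\ldots,z_{n+1}$. Call an interval $[a,b]\subseteq[1,n]$ a \emph{loop} if $z_a=z_{b+1}$. Empty intervals are loops. We use the standard erasure of loops in the following form.

\medskip\noindent
{\bf Lemma 1.} {\em From every interval one can delete at most $s-1$ positions so that the intervals before, between, and after the deleted positions are loops.}

\medskip\noindent
{\em Proof.} Given $[a,b]$, let $i$ be the largest index in $[a,b+1]$ with $z_i=z_a$. Then $[a,i-1]$ is a loop. If $i=b+1$, stop. Otherwise, delete $i$ and repeat with $[i+1,b]$. The state $z_a$ does not occur among $z_{i+1},\ldots,z_{b+1}$. Each deletion thus lowers the number of distinct states that remain, and so there are at most $s-1$ deletions. \hfill$\Box$

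\medskip
For a set $A\subseteq[1,n]$, let $N_A(z,x)$ count the $i\in A$ with $(z_i,x_i)=(z,x)$, and let $N_A(z)=\sum_xN_A(z,x)$. Define
\[
\Delta(A)\dfn\sum_{i\in A}\Delta(z_i,x_i),\qquad
\hH(A)\dfn\sum_zN_A(z)\log N_A(z)-\sum_{z,x}N_A(z,x)\log N_A(z,x).
\]
By the log-sum inequality, every $Q\ge0$ with $\sum_xQ(x|z)\le1$ for all $z$ satisfies
\begin{equation}
\label{gibbs}
\hH(A)\le-\sum_{i\in A}\log Q(x_i|z_i),
\end{equation}
with equality for the empirical distribution $Q(x|z)=N_A(z,x)/N_A(z)$. For integers $t\ge0$, we have $0\le(t+1)\log(t+1)-t\log t\le\log[e(t+1)]$. Adding positions one at a time therefore gives, for nonempty $A$,
\begin{equation}
\label{cont}
\hH(A)\le\hH(A')+|A\setminus A'|\log(e|A|)\qquad\mbox{for all }A'\subseteq A.
\end{equation}

\noindent
{\em Step 1: A Kraft inequality for key lengths.} Let $\calS_t=\{w\in\calX^n:\Delta(z_\star,w)=t\}$. The key length is determined by the numbers of occurrences of the state-letter pairs, so at most $(n+1)^{\alpha s}$ of these sets are nonempty. Let $X^n$ be uniform on a nonempty $\calS_t$, let $K$ be the $t$-bit key, and let $Y$ be the cryptogram. Then
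\[
\log|\calS_t|=I(X^n;Y)+H(X^n|Y)\le n\lambda+H(K)+H(X^n|Y,K)\le n\lambda+t+\log s.
\]
Summing $|\calS_t|2^{-t}$ over $t$, we obtain
\begin{equation}
\label{kraft}
\sum_{w\in\calX^n}2^{-\Delta(z_\star,w)}\le s(n+1)^{\alpha s}2^{n\lambda}.
\end{equation}

\noindent
{\em Step 2: The spectral radius.} Let $\calV=\{z_1,\ldots,z_n\}$, and define the matrix
\[
B(z,z')=\sum_{x:\,g(z,x)=z'}2^{-\Delta(z,x)},\qquad z,z'\in\calV.
\]
Its row sums are at most $\alpha$, so its spectral radius $r$ is at most $\alpha$. Put $\theta=\max\{\lambda,\log r\}$, where $\log0=-\infty$. We cannot conclude from (\ref{kraft}) that $\theta$ is close to $\lambda$, because $\Delta$ is not bounded in terms of $s$, and a cipher may draw a long key in a single step. We show instead that $x^n$ pays for any excess.

\medskip\noindent
{\em Claim.} There is a set $\calM\subseteq[1,n]$ of at most $s-1$ positions, such that the interval between any two consecutive members of $\calM$ is a loop, and
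\begin{equation}
\label{marked}
\Delta(\calM)\ge n(\theta-\lambda)-2\alpha s\log(n+1).
\end{equation}

If $\theta=\lambda$, take $\calM$ empty. Otherwise $0<\theta=\log r\le\log\alpha$. A nonnegative matrix has a nonnegative, nonzero eigenvector for its spectral radius \cite[Theorem 8.3.1]{HJ13}. Let $v$ be such a vector, scaled so that its largest entry is $v(z_t)=1$, where $t\le n$. With $\mathbf 1$ denoting the all-one vector, we have for every $N\ge0$
\begin{equation}
\label{growth}
\sum_{w\in\calX^N}2^{-\Delta(z_t,w)}\ge(B^N\mathbf 1)(z_t)\ge(B^Nv)(z_t)=2^{N\theta}.
\end{equation}
Apply Lemma 1 to $[1,t-1]$, and let $\calM=\{i_1<\cdots<i_q\}$ consist of the deleted positions. Since the remaining intervals are loops, the word $p=x_{i_1}\cdots x_{i_q}$ leads from $z_\star$ to $z_t$ through the states $z_{i_1},\ldots,z_{i_q}$, and $\Delta(z_\star,p)=\Delta(\calM)$. Keep in (\ref{kraft}) only the words that begin with $p$, and use (\ref{growth}) with $N=n-q$. This gives
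\[
\Delta(\calM)\ge(n-q)\theta-n\lambda-\log s-\alpha s\log(n+1).
\]
Now $q\theta+\log s\le(s-1)\log\alpha+\log s\le(s-1)\alpha\le\alpha s\log(n+1)$, and (\ref{marked}) follows.

\medskip\noindent
{\em Step 3: The key drawn along loops.} We show that if $A$ is a union of disjoint loops, then
\begin{equation}
\label{loops}
\hH(A)\le\Delta(A)+\theta|A|.
\end{equation}
Let $\beta>2^\theta$. As $\beta>r$, the series $\psi=\sum_{N\ge0}\beta^{-N}B^N\mathbf 1$ converges. The vector $\psi$ is positive and $B\psi=\beta(\psi-\mathbf 1)\le\beta\psi$. For $z\in\calV$, let
\[
Q(x|z)=\frac{2^{-\Delta(z,x)}\psi(g(z,x))}{\beta\psi(z)}
\]
if $g(z,x)\in\calV$, and let $Q(x|z)=0$ in all other cases. Then $\sum_xQ(x|z)\le1$. If $i$ belongs to a loop $[a,b]$, then $z_{i+1}\in\calV$, because $z_{b+1}=z_a$. In the product of $Q(x_i|z_i)$ over a loop, the factors involving $\psi$ cancel. Thus (\ref{gibbs}) gives $\hH(A)\le\Delta(A)+|A|\log\beta$. Letting $\beta\downarrow2^\theta$ proves (\ref{loops}).

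\medskip\noindent
{\em Step 4: Summation over the segments.} Let $A_j$ be the interval occupied by $w_j$, and delete from it the members of $\calM$. By the Claim, all the resulting intervals are loops, except possibly the first and the last. Apply Lemma 1 to these two (or to $A_j$ itself, if it misses $\calM$). We obtain a union of disjoint loops $A_j'\subseteq A_j\setminus\calM$ with $|A_j\setminus A_j'|\le3(s-1)$. By (\ref{cont}), (\ref{loops}), and $\theta\ge0$,
\[
\hH(A_j)\le\Delta(A_j\setminus\calM)+\theta m_j+3s\log(em_j).
\]
Since also $\Delta(A_j\setminus\calM)\ge0$ and $\theta\ge\lambda$,
\[
\Delta(A_j\setminus\calM)\ge\big[\hH(A_j)-\lambda m_j-3s\log(em_j)\big]_+-(\theta-\lambda)m_j.
\]
Sum over $j$ and add (\ref{marked}). The terms in $\theta-\lambda$ cancel, leaving
\begin{equation}
\label{entform}
n\sigma_E(x^n)\ge\sum_{j=1}^J\big[\hH(A_j)-\lambda m_j-3s\log(em_j)\big]_+-2\alpha s\log(n+1).
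\end{equation}
Finally, if an interval $A$ is occupied by a word $w$ of length $m$, then
\begin{equation}
\label{ziv}
\frac{\hH(A)}{m}\ge\rlz(w)-\kappa_m\log(2s)-2\kappa_m\log\left(1+\frac1{\kappa_m}\right).
\end{equation}
This version of Ziv's inequality is proved in the Appendix. Substituting it into (\ref{entform}) gives (\ref{new}). \hfill$\Box$

\section{Proofs of Theorems 3--5}
\label{proof2}

\subsection{Proof of Theorem 3}

Apply Theorem 1 to the segmentation into $m$-blocks, omit the nonnegative term of the incomplete block, and let $n\to\infty$. This gives
\[
\limsup_{n\to\infty}\sigma_s(x^n,\lambda)\ge R_m(\bx,\lambda)-\epsilon_s(m).
\]
Letting $m\to\infty$ and then $s\to\infty$, we get $\sigma(\bx,\lambda)\ge\limsup_mR_m(\bx,\lambda)$. By Theorem 2, $\sigma(\bx,\lambda)\le R_m(\bx,\lambda)+\eta(m)$ for every admissible $m$, and hence $\sigma(\bx,\lambda)\le\liminf_mR_m(\bx,\lambda)$. This proves the first equality in (\ref{exact}), including the existence of the limit.

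For the second equality, put $\phi(w)=[\rlz(w)-\lambda]_+$, and for $n\ge m$, let
\[
S_m(x^n)=\frac1n\sum_{i=1}^{n-m+1}\phi(x_i^{i+m-1}).
\]
For $\tau=0,\ldots,m-1$, consider the complete $m$-blocks that start at positions $\tau+1,\tau+m+1,\ldots$ of $x^n$. Every window of length $m$ is such a block for exactly one $\tau$. Averaging Theorem 1 over these $m$ segmentations gives
\begin{equation}
\label{slow}
\sigma_s(x^n,\lambda)\ge S_m(x^n)-\epsilon_s(m)-\frac{2\alpha s\log(n+1)}{n}.
\end{equation}
Next, let $m$ be admissible. Consider the encrypter that represents each of the first $\tau$ letters by $\lceil\log\alpha\rceil$ fully masked bits, and then runs $E_m$. It is IL, has at most $2\alpha^m$ states, and leaks at most $n\lambda$ bits. The best $\tau$ is no worse than the average, so
\begin{equation}
\label{sup}
\sigma_s(x^n,\lambda)\le S_m(x^n)+\eta(m)+\frac{m\lceil\log\alpha\rceil}{n}\qquad\mbox{for }s\ge2\alpha^m.
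\end{equation}

By (\ref{slow}) and (\ref{slide}), $\limsup_n\sigma_s(x^n,\lambda)\ge\bE_\mu\phi(X^m)-\epsilon_s(m)$ for every $\mu\in\calP(\bx)$. Let $m\to\infty$, use (\ref{F}), and let $s\to\infty$. It follows that $\sigma(\bx,\lambda)\ge F(\mu,\lambda)$ for every $\mu\in\calP(\bx)$.

By (\ref{sup}) and (\ref{slide}), for every admissible $m$ there is $\mu_m\in\calP(\bx)$ with
\begin{equation}
\label{mum}
\sigma(\bx,\lambda)\le\bE_{\mu_m}\phi(X^m)+\eta(m).
\end{equation}
Choose a subsequence along which $\mu_m$ converges to some $\mu^*\in\calP(\bx)$. As both the measure and the window length vary in (\ref{mum}), we need to compare different window lengths. Fix an admissible $d$, and put $s=2\alpha^d$. For $w\in\calX^m$, use Theorem 1 with $n=m$ and $J=1$, and then (\ref{sup}) with $(m,d)$ in place of $(n,m)$. This gives
\[
\phi(w)\le\sigma_s(w,\lambda)+o(1)\le S_d(w)+\eta(d)+o(1)
\]
as $m\to\infty$, uniformly in $w$. By stationarity, $\bE_{\mu_m}S_d(X^m)\le\bE_{\mu_m}\phi(X^d)$. Inserting these bounds into (\ref{mum}) and passing to the limit along the subsequence, we obtain
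\[
\sigma(\bx,\lambda)\le\bE_{\mu^*}\phi(X^d)+\eta(d).
\]
The measure $\mu^*$ does not depend on $d$. Letting $d\to\infty$ gives $\sigma(\bx,\lambda)\le F(\mu^*,\lambda)$. Hence the second equality holds, and the maximum is attained at $\mu^*$. \hfill$\Box$

\subsection{Proof of the Corollary}
\label{pcor}

We have $0\le R_m(\bx,0)-R_m(\bx,\lambda)\le\lambda$ and $0\le F(\mu,0)-F(\mu,\lambda)\le\lambda$. Letting $\lambda\downarrow0$ in (\ref{exact}) and using (\ref{rho}), we find that $\rho(\bx)=\sup_{\mu\in\calP(\bx)}F(\mu,0)$. For $0\le t\le\log\alpha$, convexity gives
\[
t-\lambda\le[t-\lambda]_+\le t\left(1-\frac{\lambda}{\log\alpha}\right).
\]
Substitute $t=\bar H(\nu)$, integrate with respect to $W_\mu$, and take the supremum over $\mu$. Together with $\sigma(\bx,\lambda)\ge0$, this is (\ref{sandwich}).

Almost every realization of a memoryless source has that source as its only limit measure. It therefore attains the lower bound, with $\rho(\bx)$ equal to the entropy of the source. For the upper bound, fix $0\le p\le1$ and a normal sequence over $\calX$. Form $\bx$ by concatenating, for $j=1,2,\ldots$, the first $\lfloor pj\rfloor$ letters of the normal sequence and then $j-\lfloor pj\rfloor$ zeros. The prefix $x^n$ meets $O(\sqrt n)$ pieces, each of length $O(\sqrt n)$, so boundaries do not affect limiting frequencies. The only limit measure is thus the mixture of the uniform memoryless source, with weight $p$, and the point mass at the all-zero sequence, with weight $1-p$. Hence $\rho(\bx)=p\log\alpha$ and $\sigma(\bx,\lambda)=p(\log\alpha-\lambda)$. \hfill$\Box$

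\subsection{Proof of Theorem 4}

\noindent
{\bf Lemma 2.} {\em Let $E$ be an IL encrypter with at most $s$ states. Suppose that all words of a set $\calS\subseteq\calX^\ell$, when read from a state $z$, induce the same distribution of the output vector. Then for every $w\in\calS$,
\[
\Delta(z,w)\ge\log|\calS|-\log s-\alpha s\log(\ell+1).
\]}

\noindent
{\em Proof.} Given $w$, the output is a function of $\Delta(z,w)$ key bits. The support of the common distribution therefore has at most $2^{\Delta(z,w)}$ elements. Assign to each word of $\calS$ its key length, its final state, and its output under the all-zero key. This assignment is one-to-one by Remark 1. Its three components take at most $(\ell+1)^{\alpha s}$, $s$, and $2^{\Delta(z,w)}$ values, respectively. \hfill$\Box$

\medskip\noindent
{\em Part (a).} If $\calL_n(E)=0$, Lemma 2 applies with $z=z_\star$ and $\calS=\calX^n$. Hence $\sigma(\bx,0)\ge\log\alpha$. In the other direction, represent each $m$-block by $\lceil m\log\alpha\rceil$ fully masked bits, and let $m\to\infty$.

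\medskip\noindent
{\em Part (b), upper bound.} Work with $m$-blocks. As long as all blocks belong to $\calW_m$, output for each of them the bit 0, followed by its index in $\calW_m$ in $\lceil\log|\calW_m|\rceil$ masked bits. For the first block outside $\calW_m$ and all later blocks, output the bit 1, followed by the index of the block in $\calX^m$ in $\lceil m\log\alpha\rceil$ masked bits. This is an IL finite-state encrypter. The distribution of $Y^n$ depends on the plaintext only through the location, if any, of the first block outside $\calW_m$. There are at most $n+1$ such distributions, and bounding their maximum by their sum gives $\calL_n(E)\le\log(n+1)$. On $\bx$, the key rate is at most $\lceil\log|\calW_m|\rceil/m$, which tends to $h(\bx)$.

\medskip\noindent
{\em Part (b), lower bound.} Let $E$ be IL, with at most $s$ states and $\calL_N(E)=o(N)$. Let $\calV_\infty$ be the set of states visited infinitely often on input $\bx$, and let $T$ be the least index such that $z_i\in\calV_\infty$ for all $i\ge T$. Every state of $\calV_\infty$ can be reached from every other one, and hence by a word of length at most $s-1$. Fix $z\in\calV_\infty$, and put
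\[
\Omega_\ell=\{w\in\calX^\ell:g(z,w)=z\},\qquad\gamma=\sup_{\ell\ge1}\frac{\log|\Omega_\ell|}{\ell}\ge0.
\]

First, all words of $\Omega_\ell$ induce the same output distribution when read from $z$. Suppose that $w,w'\in\Omega_\ell$ do not. Then $\xi=\log\sum_y\max\{P(y|w),P(y|w')\}$ is positive. Restrict the maximum in (\ref{leak}) to plaintexts made of a fixed word of length $q$ that leads from $z_\star$ to $z$, followed by $j$ words from $\{w,w'\}$. The restricted channel is a product channel, so $\calL_{q+j\ell}(E)\ge j\xi$ for all $j$. This contradicts $\calL_N(E)=o(N)$.

Second, $\Delta(z,w)\ge\ell\gamma$ for every $w\in\Omega_\ell$. To see this, let $\Omega_d$ be nonempty. The $jd$-fold repetition of $w$ belongs to $\Omega_{jd\ell}$, which has at least $|\Omega_d|^{j\ell}$ members. By the preceding paragraph and Lemma 2,
\[
jd\,\Delta(z,w)\ge j\ell\log|\Omega_d|-\log s-\alpha s\log(jd\ell+1).
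\]
Divide by $jd$, let $j\to\infty$, and take the supremum over $d$.

Third, $\gamma\ge h(\bx)$. At least $|\calW_m|-T$ words of length $m$ occur in $\bx$ at a starting position $T$ or later. Each of them leads from a state of $\calV_\infty$ to a state of $\calV_\infty$. By adding at most $s-1$ letters at each end, it can be extended to a member of some $\Omega_\ell$ with $m\le\ell\le m+2s-2$. A given extension arises from at most $s$ words, one for each length of the added prefix. Thus $|\calW_m|-T\le2s^22^{\gamma(m+2s)}$ for all $m$, which implies $h(\bx)\le\gamma$.

As $z\in\calV_\infty$ was arbitrary, every loop inside $[T,n]$ draws at least $h(\bx)$ key bits per position. By Lemma 1, $n\sigma_E(x^n)\ge(n-T-s)h(\bx)$. The index $T$ depends on $E$ only through $g$ and $z_\star$. For a given $s$ there are finitely many of these, up to the names of the states, so $T$ is bounded over all the encrypters under consideration. Minimizing over $E$, and letting $n\to\infty$ and then $s\to\infty$, gives $\sigma_{\rm sub}(\bx)\ge h(\bx)$. \hfill$\Box$

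\subsection{Proof of Theorem 5}

\noindent
{\em Part (a).} Let $b=\lfloor n\lambda-(n/m)\log\Lambda_m\rfloor\ge0$. Compress the $m$-blocks by LZ78, leave the first $b$ bits of the \emph{entire} compressed stream in the clear, and mask all the others. The state consists of the current partial block and a counter with values in $\{0,\ldots,b\}$, so there are at most $\alpha^m(n\lambda+1)$ states. The encrypter is IL for the same reason as $E_m$.

There are at most $\Lambda_m^{n/m}$ vectors of codeword lengths. A vector with sum $\ell$ corresponds to $2^\ell$ cryptograms, each of probability at most $2^{-[\ell-b]_+}$ under every input. Hence $\calL_n(E)\le b+(n/m)\log\Lambda_m\le n\lambda$. If $w_1,w_2,\ldots$ are the complete blocks of $x^n$, the key length is $[\sum_jLZ(w_j)-b]_+$. By (\ref{eta}) and $n\ge m$, this is at most $n[R_m(x^n,0)-\lambda]_++n\eta(m)$.

\medskip\noindent
{\em Part (b).} Write $\hH(w|g,z)$ for the quantity $\hH$ of Section \ref{proof1}, computed for a word $w$ that is read from state $z$ with next-state function $g$. We first show that for every $m$ there is $v_m\in\calX^m$ such that
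\begin{equation}
\label{hard}
\hH(v_m|g,z)\ge m\log\alpha-4\alpha s\log(m+1)
\end{equation}
for every $s\le m$ and every pair $(g,z)$ on the state set $\{1,\ldots,s\}$.

Fix such a pair. Words with the same counts of state-letter pairs have the same empirical $Q$, under which each has probability $2^{-\hH(w|g,z)}$. Therefore $\sum_{w\in\calX^m}2^{-\hH(w|g,z)}\le(m+1)^{\alpha s}$. It follows that the fraction of words violating (\ref{hard}) for this pair is at most $(m+1)^{-3\alpha s}$. The number of pairs is $s^{\alpha s+1}\le(m+1)^{2\alpha s}$. Since $\sum_{s\ge1}(m+1)^{-\alpha s}<1$, some word satisfies all the inequalities.

Let $n_j=(j+1)!$ for $j\ge1$. Define $\bx$ by placing $v_{n_j/2}$ on the interval $[n_j/2+1,n_j]$ for each $j$, and zeros elsewhere. The inserted words occupy at most $n/2+o(n)$ positions of $x^n$, in $o(n)$ intervals. Hence, with $0^m$ denoting the all-zero block,
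\[
R_m(\bx,0)\le\tfrac12\max_{w\in\calX^m}\rlz(w)+\rlz(0^m).
\]
As $c(0^m)=O(\sqrt m)$, eq.\ (\ref{rho}) gives $\rho(\bx)\le\frac12\log\alpha$.

Now take $n=n_j$, with $j$ so large that $s_n\le n/2$, and cut $x^n$ into its two halves. In (\ref{entform}), omit the term of the first half and apply (\ref{hard}) to the second. For every IL encrypter with at most $s_n$ states and $\calL_n(E)\le n\lambda$, we obtain
\[
n\sigma_E(x^n)\ge\frac n2(\log\alpha-\lambda)-O(s_n\log n).
\]
The last term is $o(n)$, uniformly in $E$, which proves the assertion. \hfill$\Box$

\section*{Appendix -- Proof of Eq.\ (\ref{ziv})}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Let $c=c(w)$, and let $Q$ be the empirical distribution associated with $A$, taken to be uniform at states that do not occur in $A$. Let $\ell_i$ be the length of the $i$-th phrase of $w$. Let $\pi_i$ be the product of the factors $Q(x|z)$ along this phrase, so that $\hH(A)=-\sum_{i=1}^c\log\pi_i$.

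For a given starting state and a given length, the probabilities of all words sum to one, and no word occurs more than twice as a phrase. Since $\sum_{\ell\ge1}1/[\ell(\ell+1)]=1$,
\begin{equation}
\sum_{i=1}^c\frac{\pi_i}{\ell_i(\ell_i+1)}\le2s.
\end{equation}
By concavity of the logarithm, $\sum_i\log\{\pi_i/[\ell_i(\ell_i+1)]\}\le c\log(2s/c)$. Using concavity once more, with $\sum_i\ell_i=m$, we get
\begin{equation}
\hH(A)\ge c\log\frac{c}{2s}-2\sum_{i=1}^c\log(\ell_i+1)\ge c\log c-c\log(2s)-2c\log\left(1+\frac mc\right).
\end{equation}
Divide by $m$. Since $c/m\le\kappa_m$ and $t\log(1+1/t)$ is increasing for $t>0$, eq.\ (\ref{ziv}) follows. \hfill$\Box$

\end{document}
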